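\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\bm{0}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\dd}{\bm{d}}
\newcommand{\uu}{\bm{u}}
\newcommand{\HH}{\bm{H}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for the Approximate Bregman Proximal Gradient Algorithm}
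\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Takahashi and Takeda that the approximate Bregman proximal gradient algorithm (ABPG) converges globally when the objective is smooth and has the Kurdyka--\L ojasiewicz (KL) property.
The proof rests on one monotone quantity: a truncated distance to an accumulation point plus the desingularized objective gap.
It needs no uniformized KL property, no induction confining the iterates to a ball, no Lipschitz constant, and no a priori bound on the stepsizes.
We also give short proofs of the accompanying theorems on subsequential convergence and on rates.
Additionally, when the gradient of the smooth part is locally Lipschitz continuous, the same quantity yields global convergence for every proper lower semicontinuous convex regularizer, with no change to the algorithm.
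\end{abstract}

\noindent\textbf{Keywords:} composite nonconvex optimization, approximate Bregman distance, Armijo line search, Kurdyka--\L ojasiewicz property

\smallskip
\noindent\textbf{MSC Classification:} 90C26, 49M37, 65K05

\section{Introduction}
Many estimation tasks in machine learning and signal processing balance a smooth loss against a regularizer.
They lead to the composite problem
\begin{align}
    \min_{\x\in\R^n}\quad\Psi(\x):=f(\x)+g(\x),\label{prob}
\end{align}
where $f$ is continuously differentiable and possibly nonconvex, and $g$ is convex and possibly nonsmooth.

The standard analysis of the proximal gradient method for~\eqref{prob} uses a global Lipschitz constant of $\nabla f$.
Bolte et al.~\cite{BSTV} dispensed with this constant by measuring steps with the Bregman distance of a kernel $\phi$ adapted to $f$.
Their subproblem, however, can be hard to solve.
Takahashi and Takeda~\cite{TT} replaced the Bregman distance with its second-order approximation and added an Armijo line search, which gives the approximate Bregman proximal gradient algorithm (ABPG).
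They showed that its accumulation points are stationary.
Their main theorem states that, if $g\equiv0$ and $\Psi$ is a Kurdyka--\L ojasiewicz (KL) function, then the iterates have finite length and converge to a stationary point.
They also gave rates in terms of the KL exponent, and left global convergence for $g\not\equiv0$ open.

The KL inequality is local, so a proof of global convergence has to explain why it applies at all late iterations.
Two explanations are in use.
The first, taken in~\cite{TT}, is the uniformization lemma of Bolte et al.~\cite{BST}: one shows that $\Psi$ is constant on the compact set of accumulation points and merges finitely many KL inequalities.
In~\cite{TT}, this is followed by a recursion involving two consecutive steps, and a positive lower bound on the stepsizes is assumed where needed.
The second is the trapping argument of Absil et al.~\cite{AMA}; see also Attouch et al.~\cite{ABS}, Noll and Rondepierre~\cite{NR} for $\mathcal{C}^1$ objectives, and Bento et al.~\cite[Theorem~1]{BMMN}.
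There one chooses an iterate for which both the distance to an accumulation point and the objective gap are small enough, bounds the partial sums of the later steps, and shows by induction, or through a first exit time, that the iterates never leave a ball.
For $g\equiv0$, this is the shortest earlier route that we know.

When $g\not\equiv0$, a small subgradient is available at the solution of the subproblem, but not at the next iterate.
Bonettini et al.~\cite{BLPPR} therefore move to whichever of the subproblem solution and the line search point has the smaller objective value.
Fujiki et al.~\cite{FTT} built this rule into a variant of ABPG and proved its global convergence when $g$ is finite on the interior of $\dom\phi$.
Another approach~\cite{BPR,BOPR} imposes the KL property on a surrogate such as $\Psi(\x)+\rho^2/2$.
Under that hypothesis, the abstract scheme of~\cite{BOPR}, which has six conditions and relies on uniformization, could also be combined with Lemma~\ref{lem:step} below.

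Our proof replaces uniformization and trapping by a single observation.
If $\xb$ is an accumulation point and $p_k$ is the suitably scaled desingularized objective gap, then
\begin{align*}
    V_k=\min\{\|\x^k-\xb\|,\varepsilon\}+p_k
\end{align*}
is eventually nonincreasing, \emph{whether or not} $\x^k$ lies in the ball where the KL inequality holds.
Since $V_k\to0$ along a subsequence, the iterates converge.
The complete proof of the main theorem of~\cite{TT} consists of this observation (Lemma~\ref{lem:trunc}) and Section~\ref{sec:smooth}.
The telescoping inequality used there is due to Absil et al.~\cite{AMA}; what we save relative to their argument is the trapping step.

The other results of~\cite{TT} follow once we have one more lemma, which measures every error of an iteration by the decrease of $\Psi$.
With that lemma, global convergence for $g\not\equiv0$ costs only a square root added to the desingularizing function.
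Neither a selection rule nor a surrogate is needed.
Table~\ref{tab} compares the arguments.

\begin{table}[t]
    \centering
    \caption{Proofs of global convergence. The second row refers to general results applied to ABPG.}
    \label{tab}
    \smallskip
    \begin{tabular}{lllll}
        \toprule
        Reference & Regularizer & Algorithm & Localization & Length estimate\\\midrule
        \cite{TT} & $g\equiv0$ & ABPG & uniformized KL & two-step recursion\\
        \cite{AMA,BMMN} & $g\equiv0$ & ABPG & trapping & telescoping\\
        \cite{FTT} & finite convex & modified ABPG & uniformized KL & two-step recursion\\
        This paper & closed convex & ABPG & $V_{k+1}\le V_k$ & telescoping\\\bottomrule
    \end{tabular}
\end{table}

Section~\ref{sec:prelim} recalls the definitions and proves the monotonicity of $V_k$.
Section~\ref{sec:alg} states the assumptions and the algorithm.
Section~\ref{sec:conv} contains the convergence theorems, and Section~\ref{sec:example} works out an example with $g\not\equiv0$.
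Apart from textbook facts of calculus and convex analysis, everything that we use is proved here.

\paragraph*{Notation}
Bold letters denote vectors and matrices, and $\bm{I}$ is the identity matrix.
We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.
For $A\subset\R^n$, we put $\dist(\x,A)=\inf_{\y\in A}\|\x-\y\|$.
The set on which a function $h$ is finite is $\dom h$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Subdifferentials}
Let $f:\R^n\to\R$ be $\mathcal{C}^1$, and let $g:\R^n\to(-\infty,+\infty]$ be proper, lower semicontinuous, and convex.
By~\cite[Exercise~8.8(c) and Proposition~8.12]{RW}, the limiting subdifferential of $\Psi=f+g$ at $\x\in\dom g$ is $\partial\Psi(\x)=\nabla f(\x)+\partial g(\x)$, where
\begin{align*}
    \partial g(\x)=\{\bm{\xi}\in\R^n\mid g(\uu)\ge g(\x)+\langle\bm{\xi},\uu-\x\rangle\text{ for all }\uu\in\R^n\}.
\end{align*}
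Outside $\dom g$, both subdifferentials are empty.
A point $\x$ is \emph{stationary} if $\zero\in\partial\Psi(\x)$.

\subsection{Kurdyka--\L ojasiewicz Property}
\begin{definition}[KL property~\cite{ABRS}]\label{def:kl}
    Let $\partial\Psi(\xb)\ne\emptyset$.
    We say that $\Psi$ has the \emph{KL property} at $\xb$ if there are $\varepsilon,\nu>0$ and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\nu)$, such that
    \begin{align}
        \psi'(\Psi(\x)-\Psi(\xb))\dist(\zero,\partial\Psi(\x))\ge1\label{kl}
    \end{align}
    whenever $\|\x-\xb\|<\varepsilon$ and $0<\Psi(\x)-\Psi(\xb)<\nu$.
    A \emph{KL function} has this property at every such $\xb$.
\end{definition}

The next lemma turns a local estimate on the steps into convergence of the whole sequence.

\begin{lemma}[Truncated distance]\label{lem:trunc}
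    Let $\xb$ be an accumulation point of $\{\x^k\}_{k=0}^\infty$, let $\varepsilon>0$, and let $\{p_k\}_{k\ge k_0}$ be nonincreasing with limit $0$.
    Assume that, for all $k\ge k_0$,
    \begin{align}
        \|\x^k-\xb\|<\varepsilon\quad\Longrightarrow\quad\|\x^{k+1}-\x^k\|\le p_k-p_{k+1}.\label{local}
    \end{align}
    Then $\x^k\to\xb$, and $\|\x^k-\xb\|\le\sum_{j=k}^\infty\|\x^{j+1}-\x^j\|\le p_k$ for all large $k$.
\end{lemma}
\begin{proof}
    Put $V_k=\min\{\|\x^k-\xb\|,\varepsilon\}+p_k$.
    If $\|\x^k-\xb\|<\varepsilon$, then $V_{k+1}\le V_k$ by~\eqref{local} and the triangle inequality.
    Otherwise, $V_{k+1}\le V_k$ because neither term can increase.
    Since a subsequence of $V_k$ tends to $0$, we have $V_k\to0$, and so $\x^k\to\xb$.
    The bound in~\eqref{local} therefore holds for all large $k$, and we sum it.
\end{proof}

Sums of this kind, without the truncation, appear in~\cite{ABS,BMMN}, where they serve to choose the index at which the induction starts.
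The truncation makes the sum monotone and removes the induction.

\section{Approximate Bregman Proximal Gradient Algorithm}\label{sec:alg}
The following conditions are in force from now on.
\begin{assumption}\label{assu:basic}\
    \begin{enumerate}
        \item $\phi:\R^n\to\R$ is $\mathcal{C}^2$ and $\sigma$-strongly convex for some $\sigma>0$.
        \item $f:\R^n\to\R$ is $\mathcal{C}^1$.
        \item $g:\R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous, and convex.
        \item Every lower level set of $\Psi$ is bounded.
    \end{enumerate}
\end{assumption}
The next condition is used only where we say so.
\begin{assumption}\label{assu:lip}
    $\nabla f$ is Lipschitz continuous on each bounded set.
\end{assumption}

Fix $\lambda>0$, and put $\HH(\x)=\nabla^2\phi(\x)/\lambda$ and $\mu=\sigma/\lambda$, so that $\HH(\x)\succeq\mu\bm{I}$.
For $\x\in\dom g$, the search direction and the predicted decrease are
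\begin{align}
    \dd(\x)&=\argmin_{\dd\in\R^n}\left\{\langle\nabla f(\x),\dd\rangle+g(\x+\dd)+\tfrac12\langle\HH(\x)\dd,\dd\rangle\right\},\label{sub}\\
    \Delta(\x)&=g(\x)-g(\x+\dd(\x))-\langle\nabla f(\x),\dd(\x)\rangle.\nonumber
\end{align}
The objective in~\eqref{sub} is proper, lower semicontinuous, and strongly convex, so it has exactly one minimizer.
A stepsize $t$ passes the Armijo test at $\x$ if
\begin{align}
    \Psi(\x+t\dd(\x))\le\Psi(\x)-\alpha t\Delta(\x).\label{armijo}
\end{align}

\begin{algorithm}[H]
    \caption{ABPG~\cite{TT}}
    \begin{algorithmic}
        \State\textbf{Input:} $\x^0\in\dom g$, $\alpha,\eta\in(0,1)$, and $\lambda>0$.
        \For{$k=0,1,2,\ldots$}
            \State Put $\dd^k=\dd(\x^k)$.
            \State Let $t_k$ be the first of $1,\eta,\eta^2,\ldots$ that satisfies~\eqref{armijo} at $\x=\x^k$.
            \State Put $\x^{k+1}=\x^k+t_k\dd^k$.
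        \EndFor
    \end{algorithmic}
\end{algorithm}

\begin{remark}
    The convergence theorems of~\cite{TT} are stated for kernels with domain $\R^n$, as here.
    They assume the conditions above and several others, including the smooth adaptable property of $(f,\phi)$, which we do not need.
    Two conditions that are implicit in~\cite{TT}, and automatic when $g\equiv0$, have been made explicit.
    The first is $\x^0\in\dom g$, without which~\eqref{armijo} is undefined.
    The second is the lower semicontinuity of $g$, which is invoked there in the proof of subsequential convergence.
    It cannot be omitted: if $f(x)=\phi(x)=x^2/2$, $g$ is the indicator function of $(0,\infty)$, $\lambda=\alpha=1/2$, and $x^0=1$, then $x^k=2^{-k}\to0\notin\dom g$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
In this section, $\x^k$, $\dd^k$, and $t_k$ are generated by ABPG.
We write
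\begin{align*}
    S=\{\x\in\R^n\mid\Psi(\x)\le\Psi(\x^0)\},\qquad\y^k=\x^k+\dd^k,\qquad\delta_k=\Psi(\x^k)-\Psi(\x^{k+1}).
\end{align*}
The set $S$ is compact by Assumption~\ref{assu:basic}.
A reader interested only in the main theorem of~\cite{TT} can go directly to Section~\ref{sec:smooth}.

\subsection{Properties of the Algorithm}\label{sec:properties}
We begin by bounding the errors of an iteration in terms of $\delta_k$.
The stepsize bound in the proof is the usual one for Armijo backtracking; compare~\cite{TY} and~\cite[Theorem~4.7]{FTT}.

\begin{lemma}[One-step estimates]\label{lem:step}
    Under Assumptions~\ref{assu:basic} and~\ref{assu:lip}, every line search terminates, $\x^k\in S$, and $\delta_k\ge0$.
    Moreover, there is $K>0$ such that, for all $k$,
    \begin{align}
        \|\dd^k\|\le K\sqrt{\delta_k},\qquad
        \dist(\zero,\partial\Psi(\y^k))\le K\sqrt{\delta_k},\qquad
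        |\Psi(\y^k)-\Psi(\x^k)|\le K\delta_k.\label{three}
    \end{align}
\end{lemma}
\begin{proof}
    Take $\x\in S$, omit the argument $\x$ from $\dd$, $\Delta$, and $\HH$, and put $\y=\x+\dd$.
    The optimality condition of~\eqref{sub} is $-\nabla f(\x)-\HH\dd\in\partial g(\y)$, that is,
    \begin{align}
        g(\uu)\ge g(\y)-\langle\nabla f(\x)+\HH\dd,\uu-\y\rangle\quad\text{for all }\uu\in\R^n.\label{opt}
    \end{align}
    The choice $\uu=\x$ gives $\Delta\ge\mu\|\dd\|^2$.
    Fix an affine minorant $\ell$ of $g$.
    Since $S$ is compact,
    \begin{align*}
        \mu\|\dd\|^2\le\Delta\le\Psi(\x^0)-f(\x)-\ell(\x+\dd)-\langle\nabla f(\x),\dd\rangle\le c_0(1+\|\dd\|)
    \end{align*}
    with $c_0$ independent of $\x$.
    Hence one ball contains all these points $\x$ and $\y$.
    Let $M>0$ bound both $\|\HH(\cdot)\|$ and the Lipschitz constant of $\nabla f$ on this ball, and put $\kappa=M/(2\mu)$.
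    Integration along the segment gives
    \begin{align}
        |f(\x+t\dd)-f(\x)-t\langle\nabla f(\x),\dd\rangle|\le\tfrac12Mt^2\|\dd\|^2\le\kappa t^2\Delta\quad\text{for }t\in[0,1].\label{taylor}
    \end{align}
    As $g$ is convex, it follows that $\Psi(\x+t\dd)\le\Psi(\x)-t(1-\kappa t)\Delta$.
    Thus every $t\in(0,1]$ with $\kappa t\le1-\alpha$ passes~\eqref{armijo}.
    The line search therefore returns a point of $S$, with a stepsize of at least $\tau=\min\{1,\eta(1-\alpha)/\kappa\}$.
    Consequently, all iterates lie in $S$ and
    \begin{align*}
        \delta_k\ge\alpha\tau\Delta(\x^k)\ge\alpha\tau\mu\|\dd^k\|^2.
    \end{align*}
    This gives the first estimate in~\eqref{three}.
    The second follows because $\nabla f(\y)-\nabla f(\x)-\HH\dd$ belongs to $\partial\Psi(\y)$ and has norm at most $2M\|\dd\|$.
    The third follows because~\eqref{taylor} with $t=1$ reads $|\Psi(\y)-\Psi(\x)+\Delta|\le\kappa\Delta$.
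\end{proof}

\subsection{Global Subsequential Convergence}\label{sec:subseq}
One passage to the limit in~\eqref{opt} gives both stationarity and the limiting objective value.

\begin{theorem}[Global subsequential convergence]\label{thm:subseq}
    Under Assumptions~\ref{assu:basic} and~\ref{assu:lip}:
    \begin{enumerate}
        \item the iterates $\x^k$ are bounded;
        \item $\dd^k\to\zero$;
        \item every accumulation point $\xb$ is stationary, and both $\Psi(\x^k)$ and $\Psi(\y^k)$ converge to $\Psi(\xb)$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    The iterates lie in the compact set $S$, on which the lower semicontinuous function $\Psi$ is bounded below.
    Hence $\Psi(\x^k)$ decreases to some $\zeta\in\R$, and $\delta_k\to0$.
    By~\eqref{three}, $\dd^k\to\zero$ and $\Psi(\y^k)\to\zeta$.
    Along a subsequence with $\x^k\to\xb$, we thus have $\y^k\to\xb$ and $g(\y^k)\to\zeta-f(\xb)$, and~\eqref{opt} yields
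    \begin{align*}
        g(\uu)\ge\zeta-f(\xb)-\langle\nabla f(\xb),\uu-\xb\rangle\quad\text{for all }\uu\in\R^n.
    \end{align*}
    Taking $\uu=\xb$ gives $\Psi(\xb)\ge\zeta$, while lower semicontinuity gives $\Psi(\xb)\le\zeta$.
    So $\zeta-f(\xb)=g(\xb)$, and the last display says that $-\nabla f(\xb)\in\partial g(\xb)$.
\end{proof}

\subsection{Global Convergence: The Case \texorpdfstring{$g\equiv0$}{g=0}}\label{sec:smooth}
We now prove the main theorem of~\cite{TT}.
The proof uses neither Assumption~\ref{assu:lip} nor Sections~\ref{sec:properties} and~\ref{sec:subseq}.

\begin{theorem}[Global convergence for $g\equiv0$]\label{thm:smooth}
    Let Assumption~\ref{assu:basic} hold with $g\equiv0$, and let $\Psi=f$ be a KL function.
    Then every line search terminates, and:
    \begin{enumerate}
        \item $\dist(\zero,\partial\Psi(\x^k))=\|\nabla f(\x^k)\|\to0$;
        \item $\x^k$ converges to a stationary point, and $\sum_{k=0}^\infty\|\x^{k+1}-\x^k\|<\infty$.
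    \end{enumerate}
\end{theorem}
\begin{proof}
    Here $\dd(\x)=-\HH(\x)^{-1}\nabla f(\x)$ and $\Delta(\x)=\langle\HH(\x)\dd(\x),\dd(\x)\rangle$ are continuous in $\x$.
    If $\nabla f(\x)=\zero$, then $t=1$ passes~\eqref{armijo}.
    If not, the derivative of $t\mapsto f(\x+t\dd(\x))$ at $0$ is $-\Delta(\x)<-\alpha\Delta(\x)$, so some $t=\eta^j$ passes~\eqref{armijo} with strict inequality.
    Thus the iterates are well defined and lie in $S$.
    With $a=\alpha\mu/\max_{\x\in S}\|\HH(\x)\|$, the test~\eqref{armijo} gives
    \begin{align}
        \delta_k\ge\alpha\mu t_k\|\dd^k\|^2\ge a\|\nabla f(\x^k)\|\,\|\x^{k+1}-\x^k\|.\label{angle}
    \end{align}

    Let $\xb$ be an accumulation point, so that $r_k=f(\x^k)-f(\xb)$ decreases to $0$.
    Take $\varepsilon$, $\nu$, and $\psi$ from Definition~\ref{def:kl}.
    If $\|\x^k-\xb\|<\varepsilon$ and $0<r_k<\nu$, then concavity, \eqref{angle}, and~\eqref{kl} give
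    \begin{align*}
        \psi(r_k)-\psi(r_{k+1})\ge\psi'(r_k)\delta_k\ge a\|\x^{k+1}-\x^k\|.
    \end{align*}
    If $r_k=0$, then $\delta_k=0$ and $\dd^k=\zero$, so both ends of this chain vanish.
    Lemma~\ref{lem:trunc} with $p_k=\psi(r_k)/a$ shows that $\x^k\to\xb$ with finite length.

    Suppose that $\nabla f(\xb)\ne\zero$.
    Some $\eta^j$ passes~\eqref{armijo} strictly at $\xb$, and by continuity it also passes at $\x^k$ for large $k$.
    Then $\|\x^{k+1}-\x^k\|\ge\eta^j\|\dd(\x^k)\|\to\eta^j\|\dd(\xb)\|>0$, which contradicts convergence.
    Hence $\nabla f(\x^k)\to\nabla f(\xb)=\zero$.
\end{proof}

\subsection{Global Convergence: The General Case}
For a general $g$, we apply the KL inequality at $\y^k$.
This works when the objective gap at $\y^k$ exceeds half the gap at $\x^k$.
When it does not, \eqref{three} shows that the iteration removes a fixed fraction of the gap, and the KL inequality is not needed.

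\begin{theorem}[Global convergence]\label{thm:general}
    Let Assumptions~\ref{assu:basic} and~\ref{assu:lip} hold, and let $\Psi$ have the KL property at an accumulation point $\xb$ of the iterates.
    Then:
    \begin{enumerate}
        \item $\dist(\zero,\partial\Psi(\y^k))\to0$;
        \item $\x^k$ converges to the stationary point $\xb$, and $\sum_{k=0}^\infty\|\x^{k+1}-\x^k\|<\infty$.
    \end{enumerate}
\end{theorem}
By Theorem~\ref{thm:subseq}, such a point $\xb$ exists whenever $\Psi$ is a KL function.
\begin{proof}
    Statement~(i) follows from~\eqref{three} and $\delta_k\to0$.
    For~(ii), put $r_k=\Psi(\x^k)-\Psi(\xb)$ and $s_k=\Psi(\y^k)-\Psi(\xb)$, and take $\varepsilon$, $\nu$, and $\psi$ from Definition~\ref{def:kl}.
    By Theorem~\ref{thm:subseq}, $r_k$ decreases to $0$, and there is $k_0$ such that $r_k,s_k<\nu$ and $\|\dd^k\|<\varepsilon/2$ for $k\ge k_0$.
    Define a continuous, increasing, concave function on $[0,\nu)$ by
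    \begin{align*}
        \chi(s)=2K\psi(s/2)+2\sqrt{2Ks},\qquad\text{so that}\qquad\chi'(s)=K\psi'(s/2)+\sqrt{2K/s}.
    \end{align*}
    Let $k\ge k_0$, $\|\x^k-\xb\|<\varepsilon/2$, and $r_k>0$.
    We claim that
    \begin{align}
        \chi'(r_k)\sqrt{\delta_k}\ge1.\label{key}
    \end{align}
    If $2K\delta_k\ge r_k$, the second term of $\chi'$ suffices.
    Otherwise, \eqref{three} gives $s_k\ge r_k-K\delta_k>r_k/2>0$.
    Then~\eqref{kl} applies at $\y^k$, and the first term suffices because $\psi'$ is nonincreasing:
    \begin{align*}
        1\le\psi'(s_k)\dist(\zero,\partial\Psi(\y^k))\le K\psi'(r_k/2)\sqrt{\delta_k}.
    \end{align*}
    Now $t_k\le1$, \eqref{three}, \eqref{key}, and concavity give
    \begin{align*}
        \|\x^{k+1}-\x^k\|\le K\sqrt{\delta_k}\le K\chi'(r_k)\delta_k\le K\chi(r_k)-K\chi(r_{k+1}).
    \end{align*}
    If $r_k=0$, then $\delta_k=0$, and both ends vanish.
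    Lemma~\ref{lem:trunc}, with radius $\varepsilon/2$ and $p_k=K\chi(r_k)$, completes the proof.
\end{proof}

The square root in $\chi$ plays the role of the quadratic term in the surrogate of~\cite{BPR}.
It leads to the exponent $\max\{\theta,1/2\}$ below, which is familiar from the calculus of KL exponents~\cite{LP}.
We conclude with the rates.
Inequality~\eqref{key} reduces them to a standard scalar recursion; compare~\cite{AB,FGP}.

\begin{theorem}[Rate of convergence]\label{thm:rate}
    In the setting of Theorem~\ref{thm:general}, let $\psi(s)=cs^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$.
    \begin{enumerate}
        \item If $\theta=0$ and $g\equiv0$, then $\x^k=\xb$ for all large $k$.
        \item If $\theta\le1/2$, there are $c_1>0$ and $q\in(0,1)$ with $\|\x^k-\xb\|<c_1q^k$ for all $k\ge0$.
        \item If $\theta>1/2$, there is $c_2>0$ with $\|\x^k-\xb\|<c_2k^{-\frac{1-\theta}{2\theta-1}}$ for all $k\ge1$.
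    \end{enumerate}
\end{theorem}
\begin{proof}
    It suffices to consider large $k$, since $c_1$ and $c_2$ can be enlarged.
    Lemma~\ref{lem:trunc} gives $\|\x^k-\xb\|\le K\chi(r_k)$.
    If some $r_k$ vanishes, then $\x^k=\xb$ eventually and all three statements hold.
    So assume that $r_k>0$ for all $k$.
    In case~(i) this is impossible, because~\eqref{kl} would give $c\|\nabla f(\x^k)\|\ge1$, whereas $\nabla f(\x^k)\to\nabla f(\xb)=\zero$.

    Put $\vartheta=\max\{\theta,1/2\}$, and choose $b>1$ such that $\chi(s)\le bs^{1-\vartheta}$ and $\chi'(s)\le bs^{-\vartheta}$ for small $s>0$.
    Since $\x^k\to\xb$, inequality~\eqref{key} holds for all large $k$, and so
    \begin{align*}
        \|\x^k-\xb\|\le Kb\,r_k^{1-\vartheta},\qquad r_k-r_{k+1}\ge b^{-2}r_k^{2\vartheta}.
    \end{align*}
    If $\theta\le1/2$, then $r_{k+1}\le(1-b^{-2})r_k$, which proves~(ii) with $q=\sqrt{1-b^{-2}}$.
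    If $\gamma:=2\theta-1>0$, the convexity of $s\mapsto s^{-\gamma}$ gives
    \begin{align*}
        r_{k+1}^{-\gamma}-r_k^{-\gamma}\ge\gamma r_k^{-2\theta}(r_k-r_{k+1})\ge\gamma b^{-2}.
    \end{align*}
    Summation yields $r_k=O(k^{-1/\gamma})$, which proves~(iii).
\end{proof}

\section{An Example}\label{sec:example}
The following instance shows why the case $g\not\equiv0$ needs its own argument.
Let $n=2$ and
\begin{align*}
    f(\x)=\tfrac12x_1^2,\quad g(\x)=|x_2|,\quad\phi(\x)=\tfrac12\|\x\|^2,\quad\lambda=2,\quad\alpha=\tfrac35,\quad\eta=\tfrac34,\quad\x^0=(1,2).
\end{align*}
Assumptions~\ref{assu:basic} and~\ref{assu:lip} hold.
Since $\dist(\zero,\partial\Psi(\x))^2\ge\Psi(\x)$ when $|x_2|\le1$, the KL property holds at $\zero$ with $\psi(s)=2\sqrt{s}$.

Consider a point $\x=(z,2z^2)$ with $0<|z|\le1$.
We have $\x+\dd(\x)=(-z,0)$, $\Delta(\x)=4z^2$, and $\Psi(\x)=\frac52z^2$.
The stepsize $1$ lowers $\Psi$ by $2z^2<\frac{12}{5}z^2$ and is rejected.
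The stepsize $\frac34$ leads to $(-z/2,z^2/2)$, lowers $\Psi$ by $\frac{15}{8}z^2\ge\frac95z^2$, and is accepted.
Hence $\x^k=((-1/2)^k,2\cdot4^{-k})$, and for every $k$,
\begin{align*}
    \dist(\zero,\partial\Psi(\x^k))\ge1,\qquad\Psi(\y^k)=\tfrac12\cdot4^{-k}<\tfrac58\cdot4^{-k}=\Psi(\x^{k+1}).
\end{align*}
By the first inequality, the relative error conditions of~\cite{ABS,BMMN} fail for $\Psi$, and $\y^k$ cannot be replaced by $\x^k$ in Theorem~\ref{thm:general}(i).
By the second, the property $\Psi(\x^{k+1})\le\Psi(\y^k)$ enforced in~\cite{BLPPR,FTT} fails at every iteration.
The iterates nevertheless converge linearly, in agreement with Theorem~\ref{thm:rate}(ii).

\section{Conclusion}
We have derived the global convergence theorem of Takahashi and Takeda from the monotonicity of a truncated distance plus the desingularized objective gap.
Three one-step estimates then give subsequential convergence, the rates, and global convergence of the unmodified algorithm with a nonsmooth convex regularizer.

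Like the convergence theorems of~\cite{TT}, ours concern kernels that are $\mathcal{C}^2$ on $\R^n$.
They do not cover limit points at which $\nabla^2\phi$ blows up, such as boundary points for the entropy kernel.
Chen et al.~\cite{CFS} treat such points for exact Bregman methods by means of a scaled KL property, and it would be interesting to know whether their approach extends to ABPG.

\end{document}
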